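# Irrational Sampling Periods That Separate Timed Trajectory Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling with period $\delta$ abstracts trajectories into discrete traces. We ask for which $\delta$ a finite sampled trace reveals that one system does not refine another. For timed automata with rational constants and a positive minimal duration of modes, we determine exactly which sets of irrational periods can be the answer. They are the set of all positive irrationals, and the bounded, effectively open sets closed under division by positive integers. All of them are obtained with deterministic automata, a fixed number of clocks, and a one-clock specification. Consequently, inclusion of finite sampled traces at a fixed period is decidable if and only if the period is rational. The Nyquist period, below which every sampling reveals the violation, can be $\pi/2$, uncomputable, or not even hyperarithmetical.

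## 1 Introduction

In Cousot's hybrid trajectory semantics [9], each mode of a system lasts at least some time $\zeta>0$, and sampling with an arbitrary real period $\delta$ is an abstraction $\alpha_\delta$ of trajectories into traces. That paper points to the Nyquist–Shannon theorem as a case where sampling loses nothing. Its results on the discretization of simulations assume that modes change only at multiples of $\delta$.

Our objective is to understand sampling when the timelines are not aligned with the sampler. Suppose that an implementation $A$ does not refine a specification $B$. At some periods, $A$ has a finite sampled trace that $B$ does not have, and the violation is *detected*. The other periods are *aliasing* periods. Which sets of periods arise in this way?

One may hope that $\zeta$ acts as an inverse bandwidth, so that the answer is simple when $\delta$ is much smaller than $\zeta$. We show that this fails already for deterministic timed automata, for which refinement itself is decidable.

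We obtain a complete answer for irrational periods (theorem 4). Either they all detect the violation, or those that do form a bounded, effectively open set closed under division by positive integers. There is no other constraint. For example, there are deterministic automata whose modes last at least $10^6$ time units, and for which every period in $]0,2]$ detects the violation except $\pi/2$.

Positive results on discrete observation include digitization [14] and the sampling theory of Furia and Rossi for flat metric temporal logic under a minimal duration hypothesis [12]. Altisen, Cassez, and Tripakis [3] consider observers whose digital clock is a timed automaton, and show that some diagnosable faults escape all such observers.

In the *sampled semantics* of timed automata [2], the system itself must move at multiples of the period. For that semantics, control with an unknown period [6] and universality of a nondeterministic automaton at all periods [1] are undecidable.

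The result closest to ours is Miller's undecidability of reachability for timed automata with irrational constants [17]. There, the automaton compares its clocks with the irrational number and uses it as the unit of a counter. In contrast, our automata have rational constants and receive no information from the sampler. The period occurs only in the abstraction. Moreover, undecidability is a by-product of an exact description of the possible sets of irrational periods. We know of no earlier description of these sets.

Section 2 defines detecting periods, and section 3 gives the constraints that they satisfy. Section 4 shows that finitely many registers reading the orbit of an irrational rotation can run any Turing machine on the angle. Section 5 makes the sampling abstraction carry out this computation. Section 6 derives the classification and its consequences, and section 7 concludes. The proofs are in the appendix.

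## 2 Timed trajectory semantics and sampling

**Timed automata.** A timed automaton [4] has finitely many locations, clocks, and edges. One location is initial, and each location has an observable label. Guards and invariants are conjunctions of comparisons of a clock with a rational constant. Edges may reset clocks.

A run of finite duration $d$ starts in the initial location with all clocks at $0$. It takes edges, or *switches*, at times $t_1\leqslant\dots\leqslant t_m\leqslant d$. We put $t_0\triangleq0$. Following [9], we assume throughout that each automaton comes with a rational *dwell time* $\zeta>0$ such that $t_{j+1}-t_j\geqslant\zeta$ in all its runs.

**Trajectories.** The trajectory $\sigma$ of a run maps each $t\in[0,d]$ to the current label. It is constant on the *pieces* $[t_j,t_{j+1}[$ and on the last piece $[t_m,d]$. The last piece may be short, since observation can stop at any time. The semantics $[\![A]\!]$ is the set of trajectories of $A$, and $A$ *refines* $B$ when $[\![A]\!]\subseteq[\![B]\!]$.

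An automaton is *deterministic* if every edge changes the label, and two edges with the same source and equally labeled targets have disjoint guards. Refinement between deterministic automata is decidable [4].

**Sampling.** The *sampling instants* of a real period $\delta>0$ are the $n\delta$, $n\in\mathbb N$. The sampling abstraction [9, (27)] is

$$h_\delta(\sigma)\triangleq\langle\sigma(n\delta),\ n\in\mathbb N\wedge n\delta\leqslant d\rangle,\qquad \alpha_\delta(T)\triangleq\{h_\delta(\sigma)\mid\sigma\in T\}.\tag{1}$$

We define the set of *detecting periods* and the *Nyquist period* by

$$\mathsf D(A,B)\triangleq\{\delta>0\mid\alpha_\delta([\![A]\!])\not\subseteq\alpha_\delta([\![B]\!])\},\tag{2}$$

$$\nu(A,B)\triangleq\inf\{\delta>0\mid\delta\notin\mathsf D(A,B)\}.\tag{3}$$

Two times $t,t'$ are *separated* if $[\min(t,t'),\max(t,t')[$ contains a sampling instant. Moving a switch between two times that are not separated changes no sample. Below the dwell time, there is a converse.

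**Lemma 1.** *Let $A,B$ be deterministic with dwell time $\zeta\geqslant\delta$. Let $\sigma\in[\![A]\!]$ and $\sigma'\in[\![B]\!]$ have duration $n\delta$ and the same sampled trace. Then they go through the same sequence of labels, and their corresponding switch times are not separated.*

*Example 1 (Detection at rational periods only).* Let $A_{\mathbb Q}$ switch at times $\zeta,2\zeta,\dots$, alternating between labels *tick* and *tock*. At any of these times it may instead switch to *hit*, where it stays. Let $B_{\mathbb Q}$ be the same, except that the mode preceding *hit* must last strictly longer than $\zeta$. Both are deterministic, with one clock and no invariants.

If $\delta$ is irrational, no time $m\zeta$ with $m\geqslant1$ is a sampling instant. So *hit* can be slightly postponed without changing any sample, and $\delta$ is not detecting.

If $\delta\leqslant\zeta$ is rational, some such $m\zeta$ is a sampling instant. By lemma 1, $B_{\mathbb Q}$ cannot match a *hit* at that time, so $\delta$ is detecting. □

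## 3 Constraints on detecting periods

Let $\mathbb I$ be the set of positive irrationals. A set $X\subseteq\mathbb I$ is *effectively open* if $X=\mathbb I\cap U$, where $U$ is the union of a computably enumerable family of open intervals with rational endpoints. A set is *closed under division* if, together with $\delta$, it contains $\delta/k$ for every integer $k\geqslant1$.

**Theorem 1.** *Let $A,B$ be timed automata with positive dwell times, not necessarily deterministic, and let $\mathsf D=\mathsf D(A,B)$.*

- *(a) $\mathsf D$ is closed under division.*
- *(b) $\mathsf D$ is the union of a computably enumerable family of intervals with rational endpoints, possibly singletons. So $\mathsf D\cap\mathbb I$ is effectively open and lies in the interior of $\mathsf D$.*
- *(c) If $\mathsf D\cap\mathbb I$ is unbounded then $\mathbb I\subseteq\mathsf D$.*
- *(d) Given $A$, $B$, and a rational $\delta$, it is decidable whether $\delta\in\mathsf D$.*

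Part (d) is the usual product with a digital clock, as in [3]. Part (c) uses the definability of the reachability relation of timed automata [8,11].

If $]p,q[\ \subseteq\mathsf D$ then every $\delta<q-p$ has a multiple in $\mathsf D$. So (a) and (b) yield a qualitative sampling theorem.

**Corollary 1.** *$\nu(A,B)>0$ if and only if some irrational period is detecting.*

## 4 Computing with a rotation

**Register automata.** We use a form of register automata over ordered data [10,15]. An automaton with $R$ registers is a finite graph with an initial vertex and accepting vertices. Each edge assigns to each register one of the actions $\mathsf{load}$, $<$, $>$. The edges leaving the initial vertex load all registers.

A path $\tau_1\dots\tau_n$ from the initial vertex is *valid* for inputs $\theta_1,\dots,\theta_n\in\mathbb R$ if the following holds. Whenever $\tau_i$ assigns $<$ (respectively $>$) to a register last loaded by $\tau_p$, we have $\theta_i<\theta_p$ (respectively $\theta_i>\theta_p$). The path is *accepting* if $n\geqslant1$ and it ends in an accepting vertex.

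The automaton *accepts the angle* $\alpha$ if some accepting path is valid for the fractional parts $\theta_i=\{i\alpha\}$.

**Theorem 2.** *There is a constant $R$ with the following property. From a program enumerating open intervals with rational endpoints and union $V$, one can compute an automaton with $R$ registers that accepts an irrational $\alpha\in\ ]0,1[$ if and only if $\alpha\in V$.*

The successive closest approaches of the orbit to its starting point, from either side, spell an infinite word that determines $\alpha$. A position in this word is stored as an arc between two inputs. The automaton moves to the next or previous position by watching returns to this arc. Three positions provide an input head and the two counters of a Minsky machine [18].

The facts about rotations that we need belong to the classical three-distance and three-gap theory [20,21]. We reprove them in the required form.

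## 5 Realization of sets of detecting periods

**Theorem 3.** *Let $a,\zeta$ be positive rationals. Let $X$ be effectively open and closed under division, with*

$$\mathbb I\ \cap\ ]0,2a[\ \subseteq X\subseteq\mathbb I\ \cap\ ]0,\zeta[.\tag{4}$$

*From $a$, $\zeta$, and a program enumerating intervals for $X$, one can compute deterministic timed automata $A,B$ with dwell time $\zeta$ such that*

$$\mathsf D(A,B)\cap\mathbb I=X.\tag{5}$$

*The automaton $A$ has $2R+1$ clocks. The automaton $B$ has one clock and does not depend on $X$. Moreover, either one of the following can be required:*

- *(i) every rational in $]0,\zeta]$ is detecting;*
- *(ii) every detecting period in $]0,\zeta[$ belongs to the closure of $X$.*

The idea is that the switches of $A$ make claims about the positions of sampling instants, after which $A$ halts. The specification $B$ can halt only if it displaces a switch, and the displacement is invisible exactly when the corresponding claim is false. So the violation is detected only on runs where $A$ has guessed correctly throughout.

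Since $\delta<\zeta$, a sampling instant can be compared with only one switch. We therefore spread the comparisons of each step of a register automaton over several sampling instants in arithmetic progression.

### 5.1 The automata

**Constants.** Let $K\triangleq2R+1$. Let $J$ be a multiple of $K$ such that $(J-1)a\geqslant\zeta$. This condition does not depend on the unit of time. After multiplying $a$, $\zeta$, and $X$ by an integer, we may therefore assume that

$$a\geqslant KJ+J+1.\tag{6}$$

The constants of the automata are divided by that integer at the end.

**Branches.** Both automata have an initial location labeled *start*, and no invariants. From *start* they enter one of finitely many branches, which have disjoint sets of labels. There is one branch for each pair of integers

$$\langle F,L\rangle=\langle\lfloor(J+1)e\rfloor,\lfloor KJe\rfloor\rangle,\qquad e\in[a,\zeta].\tag{7}$$

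Fix a branch and let $M\triangleq\lfloor L/K\rfloor=\lfloor Je\rfloor$. Since $e\geqslant K+1$ and $J\geqslant K\geqslant3$, we have $M-K\geqslant(J-1)e$ and $L>3Je-1\geqslant2(J+1)e$. Hence

$$\zeta\leqslant M-K,\qquad M\leqslant F<L-F,\qquad KM\leqslant L.\tag{8}$$

Write $X=\mathbb I\cap U$ as in section 3. Let $\mathcal R$ be the register automaton of theorem 2 for

$$V\triangleq\{\alpha\mid(L+\alpha)/(KJ)\in U\}.\tag{9}$$

**Labels.** The clocks of $A$ are $z,x_1,\dots,x_{K-1}$. The only clock of $B$ is $z$. Each label has a guard and a reset, which apply to the switch entering it. It may also have an *escape value*.

| label | guard on $z$ | further guard in $A$ | reset | escape value |
|---|---|---|---|---|
| $\mathsf{mark}(c)$ | $z=c$ | none | $z$ | $c+1$ |
| $\mathsf{probe}(k,c,\leftarrow)$ | $kM<z<kM+K$ | $x_k=c$ | $x_k$ | $kM$ |
| $\mathsf{probe}(k,c,\rightarrow)$ | $kM<z<kM+K$ | $x_k=c$ | $x_k$ | $kM+K$ |
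| $\mathsf{probe}(k,c,\circ)$ | $kM<z<kM+K$ | $x_k=c$ | $x_k$ | none |
| $\mathsf{halt}$ | $z=L$ | none | none | none |

For marks, $c\in\{F,L-F,L,L+1\}$. For probes, $1\leqslant k<K$ and $c\in\{L,L+1,\mathsf{new}\}$. The guard $x_k=c$ is omitted when $c=\mathsf{new}$.

A *well-formed* word is

$$\mathsf{mark}(F)\ \mathsf{mark}(L-F)\ w_1\ \mathsf{mark}(c_2)\ w_2\cdots\mathsf{mark}(c_n)\ w_n\ \mathsf{halt},\tag{10}$$

where $n\geqslant1$, $c_i\in\{L,L+1\}$, and each block $w_i$ lists one probe for each $k=1,\dots,K-1$, in this order.

The word *encodes* a path $\tau_1\dots\tau_n$ of $\mathcal R$ if, for all $i$ and all registers $r$, the probes $2r-1$ and $2r$ of $w_i$ have the following last two arguments.

| action of $\tau_i$ on $r$ | probe $2r-1$ | probe $2r$ |
|---|---|---|
| $\mathsf{load}$ | $\mathsf{new},\rightarrow$ | $\mathsf{new},\leftarrow$ |
| $<$ | $c_i,\leftarrow$ | $c_i,\circ$ |
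| $>$ | $c_i,\circ$ | $c_i,\rightarrow$ |

The guard $x_k=c_i$ forces probe $k$ to keep the same offset from the preceding mark as in the previous block. This is a form of clock wrapping [13]. The two offsets of a register will bound its content from below and from above.

**The implementation.** The prefixes of the words that encode accepting paths of $\mathcal R$ form a regular language. Take a deterministic finite automaton for it, without rejecting states, whose states remember the last label read. Give its edges the guards and resets of the first table. This is the branch of $A$.

**The specification.** The branch of $B$ has a *strict* location for each label other than $\mathsf{halt}$, and a *free* location for each label. The location *start* is strict.

Consider a strict location and a label $b$ that can immediately follow its label in a well-formed word. For *start*, this means $b=\mathsf{mark}(F)$. The location has the following edges.

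- If $b\neq\mathsf{halt}$, a *strict edge* goes to the strict location of $b$. It has the guard on $z$ from the table, and resets $z$ if $b$ is a mark.
- If $b$ has an escape value $c^*$, an *escape edge* goes to the free location of $b$. It has guard $z=c^*$ and resets $z$.

From each free location, an edge with guard $z\geqslant\zeta$ and resetting $z$ goes to every other free location of the branch.

Both automata are deterministic. By (8), consecutive switches of a well-formed word that obey their guards on $z$ are at least $M-K\geqslant\zeta$ apart. This remains true if one switch is moved to its escape value and the others stay in place. So both automata have dwell time $\zeta$.

### 5.2 Claims

Consider a switch of $A$ at time $t$ whose label has an escape value $c^*$. Let $H$ be the time of the preceding mark, or $0$ if there is none. The *claim* of this switch is that $t$ and $t^*\triangleq H+c^*$ are separated.

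A run of $A$ is *$\delta$-correct* if it reaches $\mathsf{halt}$ and all its claims hold for the period $\delta$.

**Lemma 2.** *If $\delta\in\mathsf D(A,B)$ then $A$ has a $\delta$-correct run. The converse holds when $\delta\leqslant\zeta$.*

**Lemma 3.** *For irrational $\delta\geqslant a$, the automaton $A$ has a $\delta$-correct run if and only if $\delta\in X$.*

## 6 Classification and consequences

Theorems 1 and 3 together give our main result.

**Theorem 4.** *For $X\subseteq\mathbb I$, the following are equivalent.*

1. *$X=\mathsf D(A,B)\cap\mathbb I$ for some timed automata $A,B$ with positive dwell times.*
2. *The same holds with $A$ and $B$ deterministic, $A$ having $2R+1$ clocks, and $B$ having one clock.*
3. *Either $X=\mathbb I$, or $X$ is bounded, effectively open, and closed under division.*

**Decidability.** Sampling can turn a decidable refinement problem into an undecidable one.

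**Corollary 2.** *Let $W$ be a bounded set of periods with $\inf W>0$, which contains an irrational or is dense in some nonempty open interval. Let $\zeta>\sup W$ be rational. There is a deterministic one-clock automaton $B$ with dwell time $\zeta$ for which the following is undecidable: given a deterministic $A$ with dwell time $\zeta$, does*

$$\forall\delta\in W\,.\ \alpha_\delta([\![A]\!])\subseteq\alpha_\delta([\![B]\!])\tag{11}$$

*hold? In particular, inclusion of finite sampled traces at a fixed period is decidable if and only if that period is rational.*

One may take for $W$ the rationals of a small interval. So the problem is also undecidable for a constant rational period that is known only up to a tolerance.

**Aliasing within an octave.** Closure under division imposes nothing inside $]1,2[$.

**Corollary 3.** *Let $P\subseteq\mathbb I\ \cap\ ]1,2[$ be such that $(\mathbb I\ \cap\ ]1,2[)\setminus P$ is effectively open, and let $\zeta\geqslant2$ be rational. There are deterministic $A,B$ with dwell time $\zeta$ whose aliasing periods in $]0,2]$ are exactly the elements of $P$.*

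*Example 2 (Nyquist periods).* With $P=\{\pi/2\}$ we get the example of the introduction, and $\nu(A,B)=\pi/2$.

Chaitin's halting probability $\Omega$ [7] is the limit of a computable increasing sequence of rationals. So $P=\mathbb I\cap[1+\Omega,2[$ is allowed, and gives $\nu(A,B)=1+\Omega$. □

*Example 3 (Computable and random periods).* There is an effectively open set of measure less than $1/100$ that contains all computable irrationals of $]1,2[$, namely a level of a universal randomness test [16]. Let $P$ be its complement in $\mathbb I\ \cap\ ]1,2[$.

Then every computable period in $]0,2]$ detects the violation. A period drawn uniformly from $[1,2]$ misses it with probability greater than $99/100$. □

The Nyquist period can be far more complex than $\Omega$.

**Corollary 4.** *For deterministic $A,B$ with dwell time $2$, the problem whether $\nu(A,B)\geqslant2$ is $\Pi^1_1$-complete. For some such pair, $\nu(A,B)$ is not hyperarithmetical.*

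## 7 Conclusion

We have characterized the sets of irrational periods at which a finite sampled trace separates two timed automata with positive dwell times. A single irrational detecting period ensures that all small enough periods are detecting. However, neither the dwell time nor determinism makes the threshold computable.

Two questions remain open. The first is to describe the rational detecting periods exactly. Theorem 1 constrains them, and theorem 3 gives only two ways of choosing them. The second is to obtain a classification when infinite traces are also compared, since our proof of theorem 1(b) needs finite traces.

## A Proofs for Section 2 (Timed trajectory semantics and sampling)

*Proof of lemma 1.* Every piece but the last is a half-open interval of length at least $\delta$, so it contains a sampling instant. The last piece contains $n\delta$. Consecutive pieces have different labels. Hence the pieces correspond to the maximal blocks of equal labels in the sampled trace. The trace therefore determines the sequence of labels and, for each $j$, the least sampling instant $\geqslant t_j$. □

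## B Proofs for Section 3 (Constraints on detecting periods)

*Proof of theorem 1.*

— (a) Assume $\delta/k\notin\mathsf D$ and let $\sigma\in[\![A]\!]$. Some $\sigma'\in[\![B]\!]$ satisfies $h_{\delta/k}(\sigma')=h_{\delta/k}(\sigma)$. Keeping every $k$-th sample gives $h_\delta(\sigma')=h_\delta(\sigma)$. So $\delta\notin\mathsf D$.

— (b) For a word $w$ of length $n+1$ and an integer $N$, let

$$P_A(w,N)\triangleq\{\delta\in\ ]0,N]\mid w\in\alpha_\delta([\![A]\!])\}.$$

A run witnessing membership can be truncated at $n\delta$. It then has at most $nN/\zeta$ switches, so only finitely many sequences of edges are relevant.

For each sequence, the conditions on $\delta$ and the switch times form a Boolean combination of linear inequalities with rational coefficients. Eliminating the switch times computes $P_A(w,N)$ as a finite union of intervals with rational endpoints. We conclude by

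$$\mathsf D=\bigcup_{w,N}\big(P_A(w,N)\setminus P_B(w,N)\big).$$

— (c) We use two known results.

- For a timed automaton with integer constants and two of its locations, the reachability relation between clock valuations is first-order definable in $\langle\mathbb R,\mathbb Z,+,\leqslant\rangle$ [8], [11, Theorem 1]. Invariants are convex, so they can be checked on edges and at the two ends of a run.
- Every set definable in this structure is a finite union of sums $Z+E$, where $Z\subseteq\mathbb Z^m$ is Presburger definable and $E\subseteq[0,1[^m$ [5, Theorem 7].

Rescale time so that all constants are integers at most $C$. The *truncation* of a valuation replaces each value above $C+1$ by $C+1$. Valuations with the same truncation satisfy the same constraints, and they keep the same truncation under delays and resets.

For truncated $v,v'$, write $\langle\ell,v\rangle\to_\delta\langle\ell',v'\rangle$ if some run fragment of duration $\delta$ starts in $\langle\ell,v\rangle$, takes no edge at its initial instant, and ends in $\ell'$ with a valuation whose truncation is $v'$. Then $\alpha_\delta([\![A]\!])$ consists of the label sequences of the $\to_\delta$-paths from the initial configuration.

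Such a fragment is a positive delay followed by an arbitrary fragment, and an extra clock can measure its duration. By the first result, $\to_\delta$ is definable as a relation between $v$, $v'$, and $\delta$.

Now apply the second result. The integer parts of $v,v'$ take finitely many values, and Presburger subsets of $\mathbb N$ are ultimately periodic. So there are positive integers $N,Q$ such that $\to_\delta$ and $\to_{\delta+Q}$ coincide for all $\delta\geqslant N$. Choosing $N,Q$ to suit both automata, we get

$$\forall\delta\geqslant N\,.\ \delta\in\mathsf D\iff\delta+Q\in\mathsf D.$$

If $\mathsf D\cap\mathbb I$ is unbounded then, by (b), $\mathsf D$ contains a nonempty open interval $I\subseteq\ ]N,\infty[$. Hence it contains $I+Q\mathbb N$. For irrational $\delta$, every tail of the sequence of multiples of $\delta$ is dense modulo $Q$. So some multiple lies in $I+Q\mathbb N$, and $\delta\in\mathsf D$ by (a).

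— (d) Add a clock $u$. Make all edges silent and add $u>0$ to their guards. At each location, add a loop with guard $u=\delta$ that resets $u$ and emits the label.

The emitted words, preceded by the initial label, form $\alpha_\delta([\![A]\!])$. The region construction [4] gives a finite automaton for this language. The same holds for $B$, and inclusion of regular languages is decidable. □

## C Proofs for Section 4 (Computing with a rotation)

*Proof of theorem 2.* Let $\alpha\in\ ]0,1[$ be irrational. The inputs are pairwise distinct, and every tail of their sequence is dense in $[0,1[$.

— *Programs.* We describe a deterministic program with finite control and a fixed number $q$ of variables that hold past inputs. At each step it compares the new input with its variables. It may then copy the input or a variable into any variable.

Such a program is a register automaton with $R=q+1$ registers. The control records which register holds each variable, and the order of the register contents. Each step after the first loads a register that holds no variable, and branches on the comparisons with all the others.

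The order of $[0,1[$ determines the cyclic order of $\mathbb R/\mathbb Z$, so we view inputs as points of this oriented circle. The input read $n$ steps after $y$ is $y+n\alpha$.

— *Records.* Call $n\geqslant1$ a *low record* if $\theta_n<\theta_m$ for all $1\leqslant m<n$, and a *high record* if $\theta_n>\theta_m$ for all such $m$. Only $1$ is of both kinds.

Let $m$ be a record, and let $u,v$ be the last low and high records up to $m$. Put $\varepsilon=\theta_u$ and $\varepsilon'=1-\theta_v$. We show that the next record is $u+v$.

Suppose that $m<n<u+v$ and $\theta_n<\varepsilon$. Since $1\leqslant n-u<v$ and $v$ is a high record,

$$1-(\varepsilon-\theta_n)=\theta_{n-u}<1-\varepsilon'.$$

So $\theta_n+\varepsilon'<\varepsilon$. Then $\theta_{n-v}=\theta_n+\varepsilon'<\theta_u$ with $1\leqslant n-v<u$, although $u$ is a low record. Symmetrically, $\theta_n>1-\varepsilon'$ is impossible.

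Finally, $\theta_{u+v}\equiv\varepsilon-\varepsilon'$ modulo $1$. If $\varepsilon>\varepsilon'$ then $u+v$ is a low record, and $\varepsilon$ is replaced by $\varepsilon-\varepsilon'$. Otherwise it is a high record, and $\varepsilon'$ is replaced by $\varepsilon'-\varepsilon$.

Let $1=n_0<n_1=2<n_2<\cdots$ be the records, and let $s_j$ be the kind of $n_j$ for $j\geqslant1$. The pair $\langle\varepsilon,\varepsilon'\rangle$ follows the subtractive Euclidean algorithm from $\langle\alpha,1-\alpha\rangle$. So both kinds occur infinitely often. The lengths of the blocks of equal letters in $s_1s_2\cdots$, starting with a possibly empty low block, are the partial quotients of $\alpha/(1-\alpha)$.

— *First returns.* Let $u$ be a low record and $u^+$ the next low record. Let $v$ be the last high record before $u^+$, and $\varepsilon'=1-\theta_v$. By the above,

$$u^+=u+v,\qquad\theta_u=\theta_{u^+}+\varepsilon'.$$

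Let $x$ and $x+u\alpha$ be inputs. Let $I$ be the open arc from the first to the second, which has length $\theta_u$ and is ordered from left to right. Let $y=x+t$, with $0<t<\theta_u$, be an input read after both. We have $t\neq\varepsilon'$, since otherwise the input $y+v\alpha$ would equal $x$.

For $1\leqslant m<u^+$ we have $\theta_m\geqslant\theta_u$, so $y+m\alpha$ cannot lie in $I$ to the right of $y$. It lies in $I$ to the left of $y$ exactly when $1-\theta_m<t$. The minimum of $1-\theta_m$ over these $m$ is $\varepsilon'$. There are therefore two cases.

- If $t>\varepsilon'$, the first return to $I$ lies to the left of $y$.
- If $t<\varepsilon'$, there is no return in fewer than $u^+$ steps. Since $t+\theta_{u^+}<\theta_u$, the first return takes exactly $u^+$ steps and lies to the right of $y$.

— *Heads.* We simulate a two-way head on the tape $\vdash s_1s_2\cdots$. Position $0$, which carries the end marker $\vdash$, is represented in the control. Position $j\geqslant1$ is represented by two inputs $x$ and $x+n_j\alpha$, with $s_j$ in the control.

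To move from $0$ to $1$, read three consecutive inputs and keep the first and the third. The cyclic order of the three gives $s_1$.

Suppose the head is at $j\geqslant1$ and $u=n_j$ is low. The high case is obtained by reversing the orientation. Let $I$ be the stored arc. Wait for an input $y\in I$, then follow the inputs $y+n\alpha$ until the first return to $I$.

During this scan, keep $y$ and its nearest neighbor on each side among the inputs read since $y$. This tells the program which $n$ are records, and of which kind. Also keep, with their kinds, the inputs at the following records:

- the latest record;
- the record immediately before the latest low record, with a flag telling whether it is $n_0$;
- the record immediately after the latest low record, once it has occurred.

The return itself may supply the third item, but it is not treated as a new latest low record.

If the return lies to the left of $y$, start again with the return as the new $y$. All successive visits to $I$ are tried in this way. By density, one of them has $t<\varepsilon'$, so eventually the return lies to the right of $y$.

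That return has taken exactly $u^+$ steps, so the last low record before it is $n_j$. The program now holds $y$, $y+n_{j-1}\alpha$, and $y+n_{j+1}\alpha$. It knows their kinds and whether $j-1=0$. So it can move the head in either direction.

— *Turing machines.* Simulate three heads, moved one at a time. Two of them serve as counters, the end marker giving the test for zero. The third reads $s_1s_2\cdots$. A finite control with two counters simulates the work tape of any Turing machine [18].

We simulate the machine that reads the partial quotients, computes rational intervals shrinking to $\alpha$, and enumerates the intervals of $V$. It accepts when one of the former is included in one of the latter. This happens if and only if $\alpha\in V$. The number of variables does not depend on $V$. □

## D Proofs for Section 5 (Realization of sets of detecting periods)

*Proof of lemma 2.*

— Consider a run of $A$ that is not $\delta$-correct. If it does not reach $\mathsf{halt}$, then $B$ reproduces its trajectory using strict edges.

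Otherwise some switch, at time $t$, has a false claim. Move this switch to $t^*$ and leave the others in place. No sample changes, and all gaps between switches remain at least $\zeta$. The automaton $B$ produces the new trajectory by taking strict edges before this switch, an escape edge at $t^*$, and edges between free locations afterwards.

So $\delta\notin\mathsf D(A,B)$ when there is no $\delta$-correct run.

— Conversely, let $\delta\leqslant\zeta$. Take a $\delta$-correct run and prolong it to a sampling instant. Suppose that a run of $B$ has the same sampled trace, and truncate it at that instant.

By lemma 1 it has the same sequence of labels. It therefore reaches $\mathsf{halt}$, so one of its switches is an escape edge. All its earlier edges are strict, so its earlier marks occur at the same times as those of $A$. The escape edge is thus taken at time $t^*$, where $t$ is the time of the corresponding switch of $A$.

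By lemma 1, $t$ and $t^*$ are not separated. This contradicts the claim of that switch. □

*Proof of lemma 3.* In a run with word (10), the mark preceding $w_i$ occurs at time $H_i$, where $H_1=L$ and $H_i=H_{i-1}+c_i$. Probe $k$ of $w_i$ occurs at a time

$$H_i+kM+y_{i,k},\qquad0<y_{i,k}<K.$$

The guard $x_k=c_i$ means $y_{i,k}=y_{i-1,k}$. There is no other constraint on these offsets.

— ($\Longrightarrow$) Consider a $\delta$-correct run in the branch $\langle F,L\rangle$, with $e$ as in (7). The first two claims give sampling instants $f\in[F,F+1[$ and $g\in[L,L+1[$. Then $|f-(J+1)e|<1$ and $|g-KJe|<1$. By (6),

$$|KJf-(J+1)g|<KJ+J+1\leqslant\delta.$$

The left-hand side is a multiple of $\delta$, so it vanishes. Since $K$ divides $J$, the integers $KJ$ and $J+1$ are coprime. It follows that

$$g/(KJ)\ \text{is a positive integer multiple of}\ \delta.\tag{12}$$

Put $\alpha\triangleq g-L$ and $\beta\triangleq g/K-M$. Both are irrational and lie in $]0,1[$.

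We show by induction that $H_i=\lfloor ig\rfloor$. This holds for $i=1$. If it holds for $i$, the sampling instant $(i+1)g$ lies in $[H_i+L,H_i+L+2[$. It is the only one there, since $\delta\geqslant2$. The next mark claims a sampling instant in the subinterval $[H_{i+1},H_{i+1}+1[$, so $H_{i+1}=\lfloor(i+1)g\rfloor$.

Consequently $ig-H_i=\{i\alpha\}=\theta_i$. By (12), for $1\leqslant k<K$ the time

$$ig+kg/K=H_i+kM+\theta_i+k\beta$$

is a sampling instant. It lies in $[H_i+kM,H_i+kM+K[$ because $0<\theta_i+k\beta<K$. It is the only one there, since $\delta\geqslant K$. So the claim of probe $k$ of $w_i$ is equivalent to

$$\theta_i+k\beta<y_{i,k}\ \ \text{for}\ \leftarrow,\qquad\qquad y_{i,k}\leqslant\theta_i+k\beta\ \ \text{for}\ \rightarrow.\tag{13}$$

Let $\tau_1\dots\tau_n$ be an accepting path encoded by the word. Suppose that $\tau_i$ tests a register $r$ last loaded by $\tau_p$. The two offsets of $r$ are unchanged between blocks $p$ and $i$.

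- If the test is $<$, then with $k=2r-1$ we have $\theta_i+k\beta<y_{i,k}=y_{p,k}\leqslant\theta_p+k\beta$.
- If the test is $>$, then with $k=2r$ we have $\theta_p+k\beta<y_{p,k}=y_{i,k}\leqslant\theta_i+k\beta$.

So the path is valid, and $\alpha\in V$ by theorem 2. By (9), $g/(KJ)\in U\cap\mathbb I=X$. By (12) and closure under division, $\delta\in X$.

— ($\Longleftarrow$) Let $\delta\in X$ with $\delta\geqslant a$. By (4) we may use the branch given by $e=\delta$. Put $f=(J+1)\delta$ and $g=KJ\delta$, and define $\alpha,\beta$ as above. Then $\alpha\in V$, so $\mathcal R$ has a valid accepting path $\tau_1\dots\tau_n$.

Take the word encoding this path with $c_i=\lfloor ig\rfloor-\lfloor(i-1)g\rfloor\in\{L,L+1\}$. Then $H_i=\lfloor ig\rfloor$. The claims of the marks are witnessed by $f$ and the instants $ig$, and those of the probes are again given by (13).

Choose $\eta>0$ smaller than all $1-\theta_i$ and all $|\theta_i-\theta_j|$, for distinct $i,j\leqslant n$. If $p\leqslant i$ is the last step that loads $r$, put

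$$y_{i,2r-1}\triangleq\theta_p+(2r-1)\beta,\qquad y_{i,2r}\triangleq\theta_p+2r\beta+\eta.$$

These offsets lie in $]0,K[$ and change only when $r$ is loaded, so they define a run of $A$. At loads, (13) holds by definition. At tests, it holds by validity of the path and the choice of $\eta$. The run is $\delta$-correct. □

*Proof of theorem 3.* The construction is effective, and $B$ is built from $a$ and $\zeta$ alone.

— (5) Let $\delta\in\mathsf D(A,B)\cap\mathbb I$. If $\delta<a$ then $\delta\in X$ by (4). Otherwise $\delta\in X$ by lemmas 2 and 3.

Conversely, let $\delta\in X$, so that $\delta<\zeta$. If $\delta\geqslant a$, it is detecting by lemmas 3 and 2. If $\delta<a$, it has a multiple in $[a,2a[$. This multiple belongs to $X$ by (4), so it is detecting. Hence so is $\delta$, by theorem 1(a).

— (ii) Let $\delta<\zeta$ be detecting, and take a $\delta$-correct run. Each of its finitely many claims places some $n\delta$ in an interval that is open on the right. So the same run is $\delta'$-correct for all $\delta'>\delta$ close enough to $\delta$. The irrational ones among these belong to $X$, by lemma 2 and (5). Thus the automata as constructed satisfy (ii).

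— (i) To obtain (i) instead, add $A_{\mathbb Q}$ and $B_{\mathbb Q}$ of example 1 as one more branch. They use the initial location *start*, the clock $z$, and otherwise fresh labels.

A period detecting for the enlarged pair is detecting for one of the two original pairs. For $\delta\leqslant\zeta$ the converse holds, because lemma 1 forces a matching run into the same branch. So all rationals of $]0,\zeta]$ become detecting, and (5) is preserved. □

## E Proofs for Section 6 (Classification and consequences)

*Proof of theorem 4.* Clearly 2 implies 1, and 1 implies 3 by theorem 1. Assume 3.

For $X=\emptyset$ take two equal automata without edges. For $X=\mathbb I$ take two automata without edges and with different initial labels.

Otherwise $X$ is bounded and contains $\mathbb I\ \cap\ ]p,q[$ for some rationals $0\leqslant p<q$. Every irrational $\delta<q-p$ has a multiple in this set, and so belongs to $X$. Theorem 3 applies with $a=(q-p)/2$ and any rational $\zeta\geqslant\sup X$. □

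*Proof of corollary 2.* Fix a rational $a>0$ with $2a<\inf W$. Given a Turing machine, enumerate the interval $]0,2a[$, and also $]0,\zeta[$ if the machine halts. The resulting set $X$ satisfies the hypotheses of theorem 3. Apply that theorem with (ii). The automaton $B$ does not depend on the machine.

If the machine does not halt, no period in $]2a,\zeta[$ is detecting, so (11) holds.

If it halts, every irrational of $]0,\zeta[$ is detecting. By theorem 1(b), each has a neighborhood of detecting periods. So $\mathsf D(A,B)$ meets $W$, and (11) fails.

The last assertion follows from the case $W=\{\delta\}$ and theorem 1(d). □

*Proof of corollary 3.* Let $X=(\mathbb I\ \cap\ ]0,2[)\setminus P$. It is effectively open. It is closed under division, because it contains $\mathbb I\ \cap\ ]0,1[$. Apply theorem 3 with $a=1/2$ and (i). □

*Proof of corollary 4.* The condition $\nu(A,B)\geqslant2$ says that every real in $]0,2[$ belongs to $\mathsf D(A,B)$. The enumeration in theorem 1(b) is computable from $A$ and $B$, so this condition is $\Pi^1_1$.

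We use two classical results of Kleene [19, Ch. 16]. Deciding that a computable tree $\mathcal T\subseteq\mathbb N^*$ has no infinite path is $\Pi^1_1$-complete. Moreover, some computable tree has infinite paths but no hyperarithmetical one.

Given $\mathcal T$, let $P$ be the set of continued fractions

$$[1;\,1,\,\varphi(0)+1,\,1,\,\varphi(1)+1,\,\dots]$$

where $\varphi$ is an infinite path of $\mathcal T$. An irrational of $]1,2[$ lies outside $P$ exactly when a finite prefix of its continued fraction has the wrong form or leaves $\mathcal T$. The irrationals with a given prefix are those of an open interval with rational endpoints. So corollary 3 applies with $\zeta=2$, effectively in $\mathcal T$.

We have $\nu(A,B)\geqslant2$ if and only if $P=\emptyset$, which proves hardness.

If $\mathcal T$ has infinite paths, it has a lexicographically least one. The values of $\varphi$ occupy partial quotients of even index, so the coding is increasing. Hence $\nu(A,B)=\min P$ is the code of the least path, and this path is computable from $\nu(A,B)$. For Kleene's tree, $\nu(A,B)$ is therefore not hyperarithmetical. □
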